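# Pay or Wait: The Price of Instance Optimality in Costly Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study kernel bandits in which a reward is seen only if the learner pays an action-dependent fee. For independent actions, a single algorithm is known to be nearly optimal on every instance. We determine what replaces this result under correlation. Our benchmark is the verification cost $\Psi_T(f)$, a finite-horizon lower bound for the instance $f$ that credits the learner with every cheap proxy for an expensive action. For all cost ranges and horizons, we identify the smallest ratio of regret to $\Psi_T(f)$ that can be guaranteed over all kernels, up to two logarithmic factors. It is $(c_{\max}/c_{\min})^{1/5}$ for costs between $T^{-1/2}$ and $1$, it is $T^{1/10}$ for costs in $[0,1]$, and it is $T^{1/4}$ for arbitrary costs. In terms of the benchmark alone, the best guarantee is $\Psi_T(f)^{\sqrt2}$. One design-based algorithm, `PoW`, attains each of these bounds, and the lower bounds hold already for three actions and an RBF kernel. We also prove that the minimax regret is NP-hard to approximate within a polynomial factor.

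## 1 INTRODUCTION

Suppose that a service could switch to a new model whose answers only an expert can grade. The operator can pay the expert now. Alternatively, it can keep running two similar models that are cheap to grade and slowly extrapolate from the small difference between them. If the new model is bad, waiting is almost free. If it is good, every round of waiting forfeits reward. Which source of information is cheaper therefore depends on the very fact that is to be learned.

Bandits with Costly Reward Observations (BwCRO) formalize learning with paid feedback [Krueger et al., 2020, Tucker et al., 2023]. Schur et al. [2026] added action-dependent costs and correlated rewards. They bounded regret by two cost-adjusted information gains, $\Gamma_T(c)$ for the worst case and $\Gamma_T^{\mathrm{gap}}(\Delta_c)$ for individual instances. For independent actions they proved both nearly tight.

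The purpose of modeling correlation is to replace expensive labels by cheap ones, and results for independent actions say nothing about how well this can be done. The natural goal is to pay, on every instance, about as much as the best combination of labels for that instance. We show that this goal is unattainable, and we determine by how much it must be missed.

**Contributions.** First, we define the verification cost $\Psi_T(f)$ and prove that it is a finite-horizon lower bound (Theorem 1). Second, for costs in $[c_{\min},c_{\max}]$ we give an algorithm with regret $\tilde O(\rho_T\Psi_T(f))$ for every kernel and instance (Theorem 3), where

$$\rho_T:=\max\Big\{1,\ \min\big\{(c_{\max}/\underline c)^{1/5},\ \underline c^{-1/2}\big\}\Big\},\qquad \underline c:=c_{\min}+T^{-1/2}.$$

There is no additive burn-in term. Another tuning gives regret $\tilde O(\Psi_T(f)^{\sqrt2})$ whatever the costs. Third, we prove that neither $\rho_T$ nor $\sqrt2$ can be improved (Theorem 4). Finally, Schur et al. ask whether $\Gamma_T(c)$ determines the minimax regret for general kernels. We show that it does not, and that no efficiently computable quantity does unless P = NP (Theorem 5).

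## 2 PROBLEM SETTING

We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$. The notation $\tilde O$ hides logarithmic factors.

**Rewards.** The action set $\mathcal X$ has $K\ge2$ elements and the horizon is $T\ge2$. The unknown reward function $f$ lies in the reproducing kernel Hilbert space (RKHS) of a known kernel $k$, and $\|f\|_k\le1$. We assume

$$k(x,x)\le1\ \text{ for all }x,\qquad \|\mathbf 1\|_k\le2,\tag{1}$$

where $\mathbf 1$ is the constant function. The second condition says that the baseline level of the rewards is unknown. It holds for $k=(1+k_0)/2$, where $k_0$ is any kernel with diagonal at most one. Without it, playing only the best action can prove that action optimal, a degeneracy unrelated to costs.

For a function $v$ on $\mathcal X$, let $\mathrm{gap}(v):=\max v-v$. The optimality gaps are $\Delta:=\mathrm{gap}(f)\in[0,2]$.

**Costly observations.** The cost function is known and satisfies $0\le c_{\min}\le c(x)\le c_{\max}$. In round $t$, a possibly randomized policy uses its history to choose $x_t\in\mathcal X$ and $d_t\in\{0,1\}$. If $d_t=1$, it receives a label, which is $f(x_t)$ plus independent $\mathcal N(0,1)$ noise. The regret is

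$$R_T:=\sum_{t=1}^T\big[\Delta(x_t)+c(x_t)d_t\big].$$

## 3 PRELIMINARIES

**Designs and widths.** A *design* is a vector $n\in[0,\infty)^{\mathcal X}$ of possibly fractional label counts. We write $|n|:=\sum_zn(z)$ and $\langle n,v\rangle:=\sum_zn(z)v(z)$. Fix the constant $B:=2000$, which we have not optimized. With features $\phi_x:=k(\cdot,x)$ and $V(n):=B^{-2}I+\sum_zn(z)\phi_z\phi_z^\top$, define

$$w_n(x,y):=\|\phi_x-\phi_y\|_{V(n)^{-1}}=\sup\big\{h(x)-h(y):\ B^{-2}\|h\|_k^2+\langle n,h^2\rangle\le1\big\}.\tag{2}$$

This is the posterior standard deviation of $f(x)-f(y)$ under a Gaussian process prior with kernel $B^2k$. We call a function $h$ *admissible* for $n$ if it satisfies the constraint in (2). A design *resolves* a function $g$ if $w_n(x,y)\le g(x)+g(y)$ for all $x,y$. This is a convex constraint on $n$.

**Definition 1** (Prices). *The price of a label is $p:=c+\Delta$. The floor is $m:=\min p$, attained at an action $x_0$. The premium is $D:=p-m=\mathrm{gap}(f-c)$.*

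**Definition 2** (Verification cost).

$$\Psi_T(f):=1+\inf\big\{T\epsilon+\langle n,p\rangle:\ \epsilon>0,\ |n|\le T,\ n\text{ resolves }\Delta+\epsilon\big\}.$$

Thus $\Psi_T(f)$ is the cost of the cheapest experiment that confirms the ranking of the actions up to a tolerance, plus the loss caused by that tolerance. It is a finite-horizon version, with costs, of the program of Graves and Lai [1997].

A policy that blindly plays one action has no regret when that action is optimal, so an instance-wise lower bound must exclude such policies. We do this in two ways. Call a policy *certified* if it ends by reporting a number $\hat R\ge0$ such that $\mathbb P_g(R_T>\hat R)\le1/20$ whenever $\|g\|_k\le3B$.

**Theorem 1** (Instance-wise lower bound). *Let $\|f\|_k\le1$.*

- *(i) Every certified policy satisfies $\mathbb E_f[\hat R]\ge(\Psi_T(f)-1)/20$.*
- *(ii) Suppose that $f$ has a unique maximizer and smallest positive gap $\Delta_{\min}$. Every policy with $\sup_{\|g\|_k\le3B}\mathbb E_g[R_T]\le T\Delta_{\min}/40$ satisfies $\mathbb E_f[R_T]\ge\Psi_T(f)-1$.*

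Note that both parts require reliability on a ball larger than the unit ball by a constant factor. Theorems 3 and 4 both concern the unit ball itself.

**Exchanging cheap labels.** Fix $f$ and write

$$\Psi:=\Psi_T(f),\quad \epsilon_*:=\Psi/T,\quad p_*:=p+\epsilon_*,\quad m_*:=m+\epsilon_*,\quad \bar m:=m_*+1/\Psi .$$

We call $\bar m$ the *effective floor*. It satisfies $\bar m\ge c_{\min}+2T^{-1/2}\ge\underline c$. A pair within $1$ of the infimum in Definition 2 yields a design $n_*$ such that

$$n_*\text{ resolves }\Delta+\epsilon_*,\qquad\langle n_*,p_*\rangle\le2\Psi.\tag{3}$$

For a design $n$, let $n^+$ be $n$ with $|n|$ further labels at $x_0$. Since $x_0$ is the cheapest action, $\langle n^+,D+a\rangle\le2\langle n,D+a\rangle$ for every constant $a\ge0$.

**Lemma 2** (Exchange). *Let $\tau>0$ and $g\ge\Delta+\epsilon_*+m_*$. There is a design $\nu$ with $\langle\nu,g^2\rangle\le8\Psi\tau$ such that*

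$$\big(n_*\mathbb 1\{p_*>\tau\}+\nu\big)^+\ \text{ resolves }\ 9g.$$

*If $\tau<1/(144\Psi)$, one can take $\nu=0$.*

An action with a low price is nearly optimal, so $n_*$ must determine it precisely. It follows that the labels of price at most $\tau$, however numerous, reveal only $O(\Psi\tau)$ directions of the feature space. Lemma 2 buys these directions with other labels.

## 4 THEORETICAL GUARANTEES

We first present the algorithm and the matching lower bounds, and then turn to the minimax regret. All proofs are in the Appendix.

### 4.1 PAY OR WAIT

`PoW` maintains an estimate $\hat\Delta$ of the gaps at scale $\epsilon$ and a separate estimate $\hat D$ of the premiums at scale $s$. Premiums can be learned by comparing cheap actions with one another. The floor also depends on how good the expensive actions are, so the algorithm replaces its unresolved part by a guess $\delta$. A large guess favors paying, and a small guess favors waiting.

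To *run* a design $n$, label each action $z$ an independent $\mathrm{Poisson}(Ln(z))$ number of times, where $L:=12B^2\log(16KT^2)$. From the resulting pairs $(z_i,y_i)$, form

$$\hat f(x):=\frac1L\sum_i\phi_x^\top V(n)^{-1}\phi_{z_i}\,y_i .$$

---

**Algorithm 1** `PoW` (halted after round $T$)

**Require:** $T$, $k$, $c$, and a guess $\delta(r,\epsilon)\in(0,\epsilon]$.

Set $\hat\Delta:=0$, $\epsilon:=4$, $\hat D:=c-\min c$, $s:=4$, and the budget $r:=1$. Repeatedly compute the working prices

$$q:=c+(\hat\Delta-\epsilon)_++\hat D+s+\delta(r,\epsilon)$$

and execute the first step that applies.

1. If $T\epsilon\le r$, play a minimizer of $\hat\Delta$ in all remaining rounds, without labels.
2. If $s>1/T$ and some design with $\langle n,q\rangle\le r$ resolves $36(\hat D+s)$, run it, set $\hat D:=\mathrm{gap}(\hat f-c)$, and halve $s$.
3. If some design with $\langle n,q\rangle\le r$ resolves $36(\hat\Delta+\epsilon)$, run it, set $\hat\Delta:=\mathrm{gap}(\hat f)$, halve $\epsilon$, and reset $r:=1$.
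4. Otherwise, double $r$.

---

The algorithm is two-phase in the sense of Schur et al. [2026]. It solves $O(\log^2T)$ convex programs in $K$ variables.

**Theorem 3** (Upper bounds). *Assume (1), and let $\ell:=\log T\log(KT)$. For every cost function and every $f$ with $\|f\|_k\le1$, `PoW` has the following guarantees.*

- *(i) With $\delta=\epsilon/\rho_T$,*
$$\mathbb E_f[R_T]\lesssim\ell\,\rho_T\,\Psi_T(f).$$
- *(ii) With $\delta=\epsilon\,r^{1-\sqrt2}$,*
$$\mathbb E_f[R_T]\lesssim\ell\,\Psi_T(f)^{\sqrt2}.$$
- *(iii) With $\delta=\min\{\delta_0,\epsilon\}$, where $\delta_0$ is within a factor two of $\min\{\bar m,4\}$,*
$$\mathbb E_f[R_T]\lesssim\ell\,\Psi_T(f).$$

**Remark 1** (The benchmark is attainable). *Let $\delta_0$ range over the powers of two in $[T^{-1/2},4]$. By (iii), this gives $O(\log T)$ fixed policies, one of which has regret $\tilde O(\Psi_T(f))$ on any given instance. The only obstacle to instance optimality is therefore ignorance of one number, the effective floor. There is no obstacle when costs are uniform or all at least one, since then $\rho_T=1$.*

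**Proof Sketch.** By Lemma 2, the premiums can be learned to the required accuracy with budget $O(\Psi)$. At scale $\epsilon$, the floor is uncertain by $O(\epsilon)$, so guessing too low inflates the bill by at most $\epsilon/\delta$. Guessing too high makes the cheap labels of $n_*$ look expensive. Keeping them costs a factor $\delta/\bar m$, while exchanging them at the best threshold $\tau$ costs a factor $\sqrt{\delta c_{\max}}/\epsilon$. With $\delta=\epsilon/\rho$, both factors exceed $\rho$ only if $\rho^2\bar m<\epsilon<c_{\max}/\rho^3$. This interval is empty once $\rho^5\ge c_{\max}/\bar m$.

**Example 1.** *Take three actions $0<\eta\ll\gamma$ on a line, with rewards $f_\pm(x)=\pm x/2$ and $k(x,y)=(1+xy)/2$. Labels cost $\eta$ at $0$ and $\eta$, and they cost $M\ge\gamma$ at $\gamma$. Paying reveals the slope for about $M/\gamma^2$. Waiting takes about $\eta^{-2}$ rounds, which costs $1/\eta$ under $f_-$ and $\gamma/\eta^2$ under $f_+$. These three amounts form a geometric progression with ratio $\rho$ when $\gamma=\rho^2\eta$ and $M=\rho^5\eta$. Either choice then loses a factor $\rho$ on one instance.*

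This example works for the usual smooth kernels. Call a kernel on $[0,1]$ *smooth* if it satisfies (1), its RKHS contains a nonconstant function, and all its members are twice differentiable with $\sup|h''|\le\Lambda\|h\|_k$ for some finite $\Lambda$. Examples are $(1+k_0)/2$ with $k_0$ linear, RBF, or Matérn of smoothness greater than two.

**Theorem 4** (Matching lower bounds). *For every smooth kernel there is a constant $C_k$ with the following properties.*

- *(i) If $c_{\min},c_{\max},T$ satisfy $\rho_T\ge C_k$, there are three actions with costs in $[c_{\min},c_{\max}]$ such that every policy has, for some $f$ with $\|f\|_k\le1$,*
$$\mathbb E_f[R_T]\ge\rho_T\Psi_T(f)/C_k.$$
- *(ii) If $T\ge C_k$, there are three actions and a cost function such that every policy has, for some $f$ with $\|f\|_k\le1$,*
$$\mathbb E_f[R_T]\ge\max\big\{\Psi_T(f)^{\sqrt2},\,T^{1/\sqrt2}\big\}/C_k.$$

Theorem 4 places no restriction on the policy. The term $T^{1/\sqrt2}$ shows that logarithmic factors cannot compensate for a smaller exponent. Together with Theorem 3, it says that no number of actions and no correlation structure is worse than three points on a line, up to logarithms.

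**Comparison to Schur et al. [2026].** Their measure $\Gamma_T^{\mathrm{gap}}(\Delta_c)$ charges for an expensive action even when that action never needs a label. Under $f_-$ in Example 1, it is at least of order $M/\gamma^2$, which is unbounded in $M$. For $T\ge16/\eta^2$, Theorem 3(ii) gives $\tilde O(\eta^{-\sqrt2})$ for every $M$. Under $f_+$ their bound can be smaller than ours. Theorem 4 shows that some such trade-off is unavoidable.

### 4.2 RESULTS FOR THE MINIMAX REGRET

The dependence of prices on the instance also affects the worst case. A hard instance must keep many expensive actions in contention while making their cheap proxies unattractive. Finding one is a combinatorial problem. Let $R_T^*:=\inf_{\mathcal A}\sup_{\|f\|_k\le3B}\mathbb E_f[R_T]$, where the infimum is over policies.

**Theorem 5.** *From a graph with $v\ge2$ vertices and independence number $\alpha$, one can construct in polynomial time a kernel on $K\le4v^2$ actions that satisfies (1), and costs in $\{0,1\}$, such that for $T=K^5$,*

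$$\alpha^{1/6}T^{2/3}\lesssim R_T^*\lesssim\alpha^{1/6}T^{2/3}\log T.$$

*Consequently, it is NP-hard to compute a number between $R_T^*$ and $K^{1/13}R_T^*$.*

For costs in $\{0,1\}$, the measure $\Gamma_T(c)$ is the maximum information gain of the costly actions. In our construction it is at least $v/10$ for every graph. For the complete graph, the rate $\Gamma_T(c)^{1/3}T^{2/3}$ therefore exceeds the minimax regret by a factor of order at least $v^{1/3}/\log v$.

## 5 RELATED WORK

Instance optimality is classically asymptotic [Lai and Robbins, 1985, Graves and Lai, 1997, Lattimore and Szepesvári, 2017]. Wagenmaker and Foster [2023] develop a finite-time theory for general model classes. They show that learning the optimal allocation can itself be difficult, and their upper bounds account for it with additional terms. For costly kernel bandits, we determine the loss as a ratio. Our results are consistent with the asymptotic theory: by Theorem 4, a guarantee of order $\Psi_T(f)\log T$ requires a horizon exponential in $\rho_T$.

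The closest algorithm is RegretMED [Wagenmaker et al., 2021], which refines gap estimates by designs priced at $\hat\Delta+\epsilon$ and stops when a design costs more than $T\epsilon$. Steps 1 and 3 follow this template. Our estimator is a variant of the inverse-propensity estimator of Camilleri et al. [2021], and the proof of Lemma 2 uses the log-determinant argument of Kiefer and Wolfowitz [1960]. The additions here are the separation of premium from floor and the exchange argument that controls both.

Comparing an algorithm with the cheapest proof for its input is the approach of Charikar et al. [2002] to noiseless queries with known prices. Bachoc et al. [2021] study error certificates in optimization. Example 1 resembles ski rental [Karlin et al., 1988], except that the rent is unobserved. Our lower bounds use standard changes of measure [Garivier et al., 2019].

For independent arms, Harding and Kandasamy [2025] note a tension between minimax and instance optimality when samples are costly. For free observations, Ma and Scarlett [2026] prove that information gain nearly determines the minimax regret for a broad class of kernels. Theorem 5 shows that heterogeneous costs rule out such an efficiently computable description.

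## 6 CONCLUSION AND FUTURE WORK

With correlated rewards and heterogeneous costs, no policy is nearly optimal on all instances. The unavoidable loss is the factor $\rho_T$, or the exponent $\sqrt2$, and `PoW` attains either up to $\log T\log(KT)$. We have not determined the logarithmic factors, and our constants are too large for direct use. The ratio $\rho_T$ is a worst case over kernels, action sets and costs in a given range. Finding the best ratio for each individual problem remains open.

## References

F. Bachoc, T. Cesari, and S. Gerchinovitz. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. *NeurIPS*, 2021.

R. Camilleri, J. Katz-Samuels, and K. Jamieson. High-dimensional experimental design and kernel bandits. *ICML*, 2021.

M. Charikar, R. Fagin, V. Guruswami, J. Kleinberg, P. Raghavan, and A. Sahai. Query strategies for priced information. *Journal of Computer and System Sciences*, 2002.

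A. Garivier, P. Ménard, and G. Stoltz. Explore first, exploit next: The true shape of regret in bandit problems. *Mathematics of Operations Research*, 2019.

T. L. Graves and T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM Journal on Control and Optimization*, 1997.

M. O. Harding and K. Kandasamy. Balancing performance and costs in best arm identification. arXiv:2505.20583, 2025.

A. Karlin, M. Manasse, L. Rudolph, and D. Sleator. Competitive snoopy caching. *Algorithmica*, 1988.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.

D. Krueger, J. Leike, O. Evans, and J. Salvatier. Active reinforcement learning: Observing rewards at a cost. arXiv:2011.06709, 2020.

T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.

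T. Lattimore and C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*, 2017.

C. Ma and J. Scarlett. A general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.

F. Schur, J. Lago, and T. Fiez. The price of knowledge: Optimal algorithms for costly bandits. 2026.

A. D. Tucker, C. Biddulph, C. Wang, and T. Joachims. Bandits with costly reward observations. *UAI*, 2023.

A. Wagenmaker and D. J. Foster. Instance-optimality in interactive decision making: Toward a non-asymptotic theory. *COLT*, 2023.

A. Wagenmaker, J. Katz-Samuels, and K. Jamieson. Experimental design for regret minimization in linear bandits. *AISTATS*, 2021.

D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 2007.

## A PROOFS

We use three standard facts.

- If $n$ is the vector of expected label counts under $f$, the KL divergence from the law of the history under $f$ to its law under $f+h$ is $\frac12\langle n,h^2\rangle$.
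- For every event $E$, $\mathrm{KL}(P,Q)\ge\mathrm{kl}(P(E),Q(E))$, where $\mathrm{kl}$ is the binary relative entropy.
- For every event $E$, $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ (Bretagnolle–Huber).

### A.1 PROOF OF THEOREM 1

**(i)** Fix $U>\mathbb E_f[\hat R]$ and put $\epsilon:=10U/T$. Write $R_T(g)$ for the regret of a history, computed with the gaps of $g$. Interrupt the policy just before any round whose choice would take the regret computed for $f$ above $10U$. Let $n$ be the expected label counts of the interrupted run under $f$. Then $|n|\le T$ and $\langle n,p\rangle\le10U$.

Let $E$ be the event that there is no interruption and $\hat R\le10U$. It contains the event $\{R_T(f)\le\hat R\le10U\}$, so Markov's inequality gives $\mathbb P_f(E)\ge0.85$.

Let $h$ be admissible for $n$, and define $E_\pm:=E\cap\{R_T(f\pm h)>10U\}$. These events are determined by the interrupted run. Since $\|f\pm h\|_k\le3B$, we have $\mathbb P_{f\pm h}(E_\pm)\le0.05$. The KL divergence between the interrupted runs is at most $1/2$, whereas $\mathrm{kl}(0.4,0.05)>0.55$. Hence $\mathbb P_f(E_\pm)<0.4$, and some history lies in $E\setminus(E_+\cup E_-)$.

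For this history, let $\bar h:=\frac1T\sum_th(x_t)$. Its average regret is at most $\epsilon$ under both $f+h$ and $f-h$. Therefore, for all $x,y$,

$$h(x)-\bar h\le\Delta(x)+\epsilon,\qquad\bar h-h(y)\le\Delta(y)+\epsilon.$$

Adding these inequalities shows that $n$ resolves $\Delta+\epsilon$. Thus $\Psi_T(f)\le1+20U$. Now let $U$ decrease to $\mathbb E_f[\hat R]$.

**(ii)** Let $n$ be the expected label counts under $f$. Let $E$ be the event that the maximizer $x^*$ is played in at least $T/2$ rounds. Markov's inequality gives $\mathbb P_f(E)\ge0.95$.

Suppose that an admissible $h$ has $h(x)-h(x^*)>\Delta(x)$ for some $x$. Under $g:=f+2h$, the action $x^*$ has gap at least $\Delta_{\min}$, so $\mathbb P_g(E)\le0.05$. This is impossible, because the KL divergence is at most $2$ and $\mathrm{kl}(0.95,0.05)>2.6$.

Hence $w_n(x,x^*)\le\Delta(x)$ for all $x$. By the triangle inequality, $n$ resolves $\Delta+\epsilon$ for every $\epsilon>0$. Thus $\Psi_T(f)\le1+\langle n,p\rangle\le1+\mathbb E_f[R_T]$. □

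### A.2 PROOF OF LEMMA 2

Put $u_x:=\phi_x-\phi_{x_0}$ and $W(n):=B^{-2}I+\sum_zn(z)u_zu_z^\top$. We first show that every design satisfies

$$\|u_x\|_{W(n)^{-1}}\le3w_n(x,x_0),\qquad w_{n^+}(x,y)\le\sqrt2\big(\|u_x\|_{W(n)^{-1}}+\|u_y\|_{W(n)^{-1}}\big).\tag{4}$$

For the first inequality, take $h$ with $h^\top W(n)h\le1$ and let $h':=h-h(x_0)\mathbf 1$. By (1), $\|h'\|_k\le3\|h\|_k$, so $h'/3$ is admissible for $n$. Also $u_x^\top h=h'(x)-h'(x_0)$. For the second inequality, $u_zu_z^\top\preceq2\phi_z\phi_z^\top+2\phi_{x_0}\phi_{x_0}^\top$ gives $W(n)\preceq2V(n^+)$.

Let $W:=W(n_*)$ and $W_0:=W(n_*\mathbb 1\{p_*>\tau\})$. Change coordinates by $W^{-1/2}$, so that $W=I$ and $0\prec W_0\preceq I$. Since $\Delta(x_0)+\epsilon_*\le m_*$, (3) and (4) give

$$\|u_x\|\le3\big(\Delta(x)+\epsilon_*+m_*\big)\le\min\{3g(x),\,6p_*(x)\}.$$

Consequently,

$$\mathrm{tr}(I-W_0)=\sum_{z:\,p_*(z)\le\tau}n_*(z)\|u_z\|^2\le36\tau\langle n_*,p_*\rangle\le72\Psi\tau.$$

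Let $\Pi$ project onto the eigenvectors of $W_0$ with eigenvalue below $1/2$. Its rank $j$ is at most $144\Psi\tau$, and $W_0+\Pi\succeq I/2$.

Let $\nu\ge0$ maximize

$$\log\det\Big(W_0+\sum_z\nu(z)u_zu_z^\top\Big)-36\langle\nu,g^2\rangle.$$

A maximizer exists because $g>0$. Put $P:=\sum_z\nu(z)u_zu_z^\top$ and $M:=W_0+P$. The first-order conditions give $\|u_x\|_{M^{-1}}^2\le36g(x)^2$ for all $x$, with equality on the support of $\nu$. By (4), the design in the lemma resolves $6\sqrt2\,g$, and hence $9g$.

It remains to bound $\nu$. The matrix $P^{1/2}\big(M^{-1}-(M+\Pi)^{-1}\big)P^{1/2}$ has rank at most $j$, and it is bounded above by $P^{1/2}M^{-1}P^{1/2}\preceq I$. Its trace is therefore at most $j$. Since $M+\Pi\succeq I/2$,

$$36\langle\nu,g^2\rangle=\mathrm{tr}(M^{-1}P)\le j+2\,\mathrm{tr}P\le j+18\langle\nu,g^2\rangle.$$

Thus $\langle\nu,g^2\rangle\le j/18\le8\Psi\tau$. If $144\Psi\tau<1$, then $j=0$ and $\nu=0$. □

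### A.3 PROOF OF THEOREM 3

We analyze the algorithm as though every run were completed, even beyond round $T$, and we charge $T$ rounds for Step 1. This can only overstate the regret. Steps 2 and 3 are executed at most $J:=2\lceil\log_2(4T)\rceil\le8\log_2T$ times in total.

Call the state *accurate* if

$$|\hat\Delta-\Delta|\le\tfrac12(\Delta+\epsilon),\qquad|\hat D-D|\le\tfrac12(D+s).\tag{5}$$

The initial state is accurate, because $\Delta$ and $m-\min c$ both lie in $[0,2]$.

**Lemma 6.** *From an accurate state, Step 2 or Step 3 leads to an accurate state with probability at least $1-1/(8T^2)$.*

*Proof.* Fix $x,y$. Let $u:=\phi_x-\phi_y$, $w:=w_n(x,y)$ and $a_z:=u^\top V(n)^{-1}\phi_z$. We bound the error of $\hat f(x)-\hat f(y)$. It is zero if $w=0$, so assume $w>0$.

We have $|a_z|\le Bw$ and $\sum_zn(z)a_z^2\le w^2$. The bias is $-B^{-2}u^\top V(n)^{-1}f$, which is at most $w/B$ in absolute value.

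If $Y\sim\mathcal N(\mu,1)$ and $|\mu|,|t|\le1$, then $\mathbb Ee^{tY}-1-t\mu\le3t^2$. The sum $\sum_ia_{z_i}y_i$ is compound Poisson. For $|\lambda|\le1/(Bw)$, its centered log-moment generating function is therefore at most $3L\lambda^2w^2$. Taking $\lambda=\pm1/(6Bw)$ in Chernoff's bound shows that it deviates from its mean by more than $Lw/B$ with probability at most $2e^{-L/(12B^2)}=1/(8KT^2)$. Outside this event, the error is at most $2w/B$.

Consider Step 3. Choose $y$ with $\hat\Delta(y)=0$ and take a union bound over $x$. Shift $\hat f$ so that $\hat f(y)=f(y)$, which does not change its gaps. Then, for all $x$,

$$|\hat f(x)-f(x)|\le\frac{72}B\big(\hat\Delta(x)+2\epsilon\big)\le\frac{216}B\big(\Delta(x)+\epsilon\big)\le\frac{\Delta(x)+\epsilon}8.$$

This implies $|\max\hat f-\max f|\le\epsilon/8$. Hence $|\mathrm{gap}(\hat f)-\Delta|\le(\Delta+2\epsilon)/8\le\frac12(\Delta+\epsilon/2)$. The argument for Step 2 is the same, with $f-c$, $D$ and $s$ in place of $f$, $\Delta$ and $\epsilon$. □

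In an accurate state, (5) gives $(\hat\Delta-\epsilon)_+\le\frac32\Delta$ and $\Delta\le2(\hat\Delta-\epsilon)_++3\epsilon$. It also gives $\frac12(D+s)\le\hat D+s\le\frac32(D+s)$. Since $p=c+\Delta=D+m$,

$$q\le3(p+s)+\delta,\qquad p\le2q+\min\{m,3\epsilon\}.\tag{6}$$

**Lemma 7.** *As long as all states have been accurate, each of the three tunings satisfies*

$$r\lesssim\Psi H,\qquad H:=1+\min\Big\{\frac{\delta}{\bar m},\ \frac{\sqrt{\delta c_{\max}}}{\epsilon}\Big\},\qquad\delta=\delta(r,\epsilon).$$

*Proof.* All three tunings satisfy $\delta(r,\epsilon)\le2\delta(2r,\epsilon)$. At any time, either $r=1$ or $r$ was last changed by Step 4 with the current $\epsilon$. It therefore suffices to prove the bound just before Step 4 is executed.

We may assume $r>\Psi$. Since Step 1 does not apply, $\epsilon>\epsilon_*$. Since Steps 2 and 3 do not apply, $r$ is smaller than the working price of any design that meets their other conditions.

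*Case 1: $s>\max\{\delta,m_*\}$.* Then $s>1/T$, and (6) gives $q\le7(D+s)$. Apply Lemma 2 with $\tau=s$ and $g=2(D+s)$. This is allowed because $\Delta+\epsilon_*+m_*\le D+2m_*$. The design $n':=n_*\mathbb 1\{p_*>s\}+\nu$ satisfies

$$\langle n',D+s\rangle\le2\langle n_*,p_*\rangle+\frac{\langle\nu,g^2\rangle}{4s}\le6\Psi.$$

The design $(n')^+$ resolves $18(D+s)\le36(\hat D+s)$, and its working price is at most $84\Psi$. Hence $r<84\Psi$.

*Case 2: $s\le\max\{\delta,m_*\}$.* Now (6) gives $q\le6(p_*+\delta)$. The design $n_*$ resolves $\Delta+\epsilon\le2(\hat\Delta+\epsilon)$, so

$$r<12\Psi(1+\delta/m_*).\tag{7}$$

This suffices if $\delta\le m_*$. Otherwise $m_*<\delta\le\epsilon$, and Lemma 2 applies with $g=2(\Delta+\epsilon)$ and any $\tau>0$. The resulting design resolves $36(\hat\Delta+\epsilon)$. Since $g\ge2\epsilon$,

$$p_*+\delta\le c_{\max}+g\le g^2\,\frac{c_{\max}+2\epsilon}{4\epsilon^2}.$$

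We use this bound on the support of $\nu$. On the retained part of $n_*$ we use $p_*+\delta\le p_*(1+\delta/\tau)$. The labels added at $x_0$ at most double the total, so

$$r<24\Psi\Big(1+\frac\delta\tau+\frac{\tau(c_{\max}+2\epsilon)}{\epsilon^2}\Big),\tag{8}$$

and the last term is absent when $\nu=0$.

Taking $\tau=1/(145\Psi)$ gives $r\lesssim\Psi(1+\delta\Psi)$. Together with (7), this gives $r\lesssim\Psi(1+\delta/\bar m)$. Minimizing (8) over $\tau$ and using $\delta\le\epsilon$ gives $r\lesssim\Psi(1+\sqrt{\delta c_{\max}}/\epsilon)$. □

We now bound the regret of one step taken from an accurate state. Define

$$Z:=r\Big(2+\frac{3\min\{m,\epsilon\}}\delta\Big).$$

Since $q\ge\delta$, every design that is run has $|n|\le r/\delta$. By (6), its expected regret is $L\langle n,p\rangle\le LZ$. In Step 1, (5) shows that the chosen action has gap at most $\epsilon$, so the loss is at most $T\epsilon\le r\le Z$.

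If $\delta\ge m$, then $Z\le5r$. If $\delta<m$, then $H\le2$ and $r\lesssim\Psi$. In both cases, Lemma 7 gives

$$Z\lesssim\Psi\Big(H+\frac{\min\{m,\epsilon\}}\delta\Big).\tag{9}$$

**(i)** Write $\rho=\rho_T$. The last term in (9) is at most $\rho$. We use $\bar m\ge\underline c$, $\epsilon\le4$ and $\min\{X,Y\}\le(XY^2)^{1/3}$ to obtain

$$H-1\le\min\Big\{\frac{\epsilon}{\rho\underline c},\sqrt{\frac{c_{\max}}{\rho\epsilon}}\Big\}\le\min\Big\{\frac4{\rho\underline c},\Big(\frac{c_{\max}}{\rho^2\underline c}\Big)^{1/3}\Big\}\le4\rho.$$

The last step holds because $\rho^2\ge1/\underline c$ or $\rho^5\ge c_{\max}/\underline c$. Thus $Z\lesssim\rho\Psi$.

**(ii)** If $\delta<m$, then $Z\le5r^{\sqrt2}\lesssim\Psi^{\sqrt2}$. If $\delta\ge m$, then Lemma 7 and $\bar m\ge1/\Psi$ give $r\lesssim\Psi+\Psi^2r^{1-\sqrt2}$. Hence $r\lesssim\Psi$ or $r^{\sqrt2}\lesssim\Psi^2$, and again $Z\le5r\lesssim\Psi^{\sqrt2}$.

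**(iii)** Here $H\le3$ and $\min\{m,\epsilon\}/\delta\le2$, so $Z\lesssim\Psi$.

The steps begun before any inaccurate state therefore contribute at most $JL+1\lesssim\ell$ times the bound on $Z$. By Lemma 6, an inaccurate state occurs with probability at most $1/T$. After that, the gaps within the horizon total at most $2T$. Each further run has expected fees at most $4LT$, because $q\ge c$ and $r<T\epsilon\le4T$. This adds at most $2+4JL\lesssim\ell$ to the expected regret. Since $\Psi\ge1$, the theorem follows. □

### A.4 PROOF OF THEOREM 4

In this proof, implied constants may depend on the kernel.

The RKHS contains the constants and a nonconstant function. After shifting the origin, we can therefore find $\psi$, $a\in(0,1/4]$ and $\gamma_0\in(0,1]$ such that $[0,\gamma_0]$ lies in the domain and

$$\|\psi\|_k\le1,\qquad\psi(0)=0,\qquad a\le\psi'\le2a\ \text{ on }[0,\gamma_0],\qquad\Lambda B\gamma_0\le a/2.$$

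Let $\mathcal X=\{0,\eta,\gamma\}$ and $f_\pm=\pm\psi$. Let $c(0)=c(\eta)\le\eta$ and $c(\gamma)=M$, where

$$\frac4{a\sqrt T}\le\eta\le\frac\gamma2,\qquad\gamma\le\gamma_0,\qquad\gamma\le M\le\frac{\gamma^3}{\eta^2}.\tag{10}$$

**Verification costs.** For $z\in\{\eta,\gamma\}$, consider the design with $8/(az)^2$ labels at each of $0$ and $z$. Its size is at most $T$. Any admissible $h$ satisfies $|h(z)-h(0)|\le az/2$, and it extends to the interval with norm at most $B$.

The derivative of this extension is at most $a/2$ in absolute value at some point of $[0,z]$. It varies by at most $\Lambda B\gamma_0\le a/2$ on $[0,\gamma_0]$. Hence, under either instance,

$$|h(x)-h(y)|\le a|x-y|\le|\psi(x)-\psi(y)|\le\Delta(x)+\Delta(y).$$

Using $z=\eta$ for $f_-$ and $z=\gamma$ for $f_+$ gives

$$\Psi_T(f_-)\lesssim1/\eta,\qquad\Psi_T(f_+)\lesssim M/\gamma^2.\tag{11}$$

**Regret.** Suppose that $\mathbb E_-[R_T]\le M/\gamma^2$. Under $f_-$, the expected number of labels at $\gamma$ is then at most $\gamma^{-2}$. A label at $x$ contributes $2\psi(x)^2\le x^2/2$ to the KL divergence between the two instances. Over the first $N:=\lfloor\eta^{-2}\rfloor\le T$ rounds, the divergence is therefore at most $1$.

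Let $E$ be the event that $\gamma$ is played in at least half of these rounds. On $E$, the regret under $f_-$ is at least $Na\gamma/2$. On $E^c$, the regret under $f_+$ is at least $Na\gamma/4$. The Bretagnolle–Huber inequality gives $\max_\pm\mathbb E_\pm[R_T]\gtrsim\gamma/\eta^2$. Since $M/\gamma^2\le\gamma/\eta^2$, every policy satisfies

$$\mathbb E_-[R_T]\gtrsim M/\gamma^2\qquad\text{or}\qquad\mathbb E_+[R_T]\gtrsim\gamma/\eta^2.\tag{12}$$

**(i)** Take $c(0)=c(\eta)=c_{\min}$ and

$$\eta=4\underline c/a,\qquad\rho=\rho_T\sqrt{a\gamma_0}/2,\qquad\gamma=\rho^2\eta,\qquad M=\rho^5\eta.$$

If $C_k$ is large enough, then $\rho\ge2$. Since $\rho_T^2\underline c\le1$ and $\rho_T^5\underline c\le c_{\max}$, condition (10) holds and $c_{\min}\le M\le c_{\max}$. We have $M/\gamma^2=\rho/\eta$ and $\gamma/\eta^2=\rho^2/\eta$. By (11), each alternative in (12) is at least of order $\rho$ times the corresponding verification cost.

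**(ii)** Take $c(0)=c(\eta)=0$, $\gamma=\gamma_0$, $\eta=4/(a\sqrt T)$ and $M=\eta^{-\sqrt2}$. Condition (10) holds for large $T$. By (11), the first alternative in (12) gives regret of order at least $\eta^{-\sqrt2}\gtrsim\Psi_T(f_-)^{\sqrt2}$. The second gives $\eta^{-2}=M^{\sqrt2}\gtrsim\Psi_T(f_+)^{\sqrt2}$. Both are at least of order $T^{1/\sqrt2}$. □

### A.5 PROOF OF THEOREM 5

**Construction.** Let the graph have vertices $1,\dots,v$ and edge set $\mathcal E$. Put $K:=1+3v+|\mathcal E|$. Rewards are linear in a parameter $(b,u,\xi)\in\mathbb R\times\mathbb R^v\times\mathbb R^v$, as follows.

| Action | $2f$ | Cost |
|---|---|---|
| $o$ | $b$ | $0$ |
| $a_i$ | $b+u_i$ | $0$ |
| $e_{ij}$, for $ij\in\mathcal E$ | $b+u_i+u_j$ | $0$ |
| $z_i$ | $b+\xi_i/K$ | $0$ |
| $a_i'$ | $b+u_i+\xi_i/K$ | $1$ |

The associated linear kernel satisfies (1), and $\|f\|_k$ is the Euclidean norm of the parameter. The Gram matrix of the actions $a_i'$ dominates $I/4$, so $\Gamma_T(c)\ge\frac v2\log\frac54\ge v/10$.

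**Lower bound.** Let $\mathcal I$ be a largest independent set. Take $b=0$, $\xi=0$ and $u=\mathbb 1_{\mathcal I}/\sqrt\alpha$. For $i\in\mathcal I$, both $a_i$ and $a_i'$ are optimal, while both $z_i$ and $a_i'$ have price at least $1/(2\sqrt\alpha)$. Perturbing only $\xi_i$ in (2) gives

$$w_n(a_i',a_i)^{-2}\le4K^2/B^2+n(z_i)+n(a_i').$$

If $n$ resolves $\Delta+\epsilon$ with $\epsilon\le1/K$, it follows that $n(z_i)+n(a_i')\ge1/(8\epsilon^2)$ for all $i\in\mathcal I$. Hence

$$\Psi_T(f)-1\ge\min\Big\{\frac TK,\ \inf_{\epsilon>0}\Big(T\epsilon+\frac{\sqrt\alpha}{16\epsilon^2}\Big)\Big\}\gtrsim\alpha^{1/6}T^{2/3}.$$

By Markov's inequality, a policy with worst-case expected regret $U$ is certified by the constant $\hat R=20U$. Theorem 1(i) then gives $R_T^*\ge(\Psi_T(f)-1)/400$.

**Upper bound.** First label each free action $O(K^2\log T)$ times. With probability at least $1-1/T$, all their rewards are then estimated within $1/K$. This costs $O(K^3\log T)=O(T^{2/3}\log T)$.

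Let $S$ consist of the free actions whose estimate is within $2B/K$ of the largest estimate, and let $\mathcal J:=\{i:a_i\in S\}$. Since $|f(a_i')-f(a_i)|\le1.5B/K$, the set $S\cup\{a_i':i\in\mathcal J\}$ contains an optimal action, and all its members have gap $O(1/K)$. In particular,

$$u_i/2=\Delta(o)-O(1/K)\qquad\text{for }i\in\mathcal J.$$

We claim that $|\mathcal J|\Delta(o)\lesssim\sqrt\alpha$. If $\mathcal J$ contains an edge $ij$, then $(u_i+u_j)/2\le\Delta(o)$ forces $\Delta(o)=O(1/K)$. Otherwise $|\mathcal J|\le\alpha$, and the Cauchy–Schwarz inequality gives

$$|\mathcal J|\Delta(o)\le\sum_{i\in\mathcal J}u_i/2+O(1)\lesssim\sqrt\alpha.$$

Next, label each action of $S\cup\{o\}\cup\{z_i:i\in\mathcal J\}$ a further $N:=\lceil T^{2/3}\alpha^{-1/3}\rceil$ times. Since $\Delta(z_i)=\Delta(o)+O(1/K)$, the claim shows that this costs $O(N\sqrt\alpha)=O(\alpha^{1/6}T^{2/3})$.

We have $f(a_i')=f(a_i)+f(z_i)-f(o)$. With probability at least $1-1/T$, the new labels therefore estimate every action of $S\cup\{a_i':i\in\mathcal J\}$ within $O(\sqrt{\log T/N})$. Committing to the best estimate costs $O(\alpha^{1/6}T^{2/3}\sqrt{\log T})$. The policy pays no fees, so the failure events contribute $O(1)$.

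**Hardness.** A number between $R_T^*$ and $K^{1/13}R_T^*$ determines $\alpha$ within a factor $O(K^{6/13}\log^6K)=O(v^{12/13}\log^6v)$. For every fixed $\beta<1$, approximating the independence number within $v^\beta$ is NP-hard [Zuckerman, 2007]. □
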